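# Purify Without a Majority: Which Mixtures of Training Data Can Be Untangled

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies when a component of a mixed training set can be extracted efficiently if nothing is assumed about the distribution of the inputs. Procedures that reach the model class only through retraining meet a sharp barrier. They can extract a component, for every class of small Rademacher complexity, if and only if that component and every heavier one outweighs all lighter ones together. For models that are linear in their parameters the barrier can be passed. Let the labels come from a fixed number of such models, with Gaussian noise, and let an unknown router choose the mixing weights at each input from a convex set. Every component whose prediction is determined by the law of the label can then be recovered in polynomial time. So can a component that merely supplies the most likely label. The algorithms are linear programs over entrywise powers of the influence matrix. When two groups of components have equal weight, it is NP-hard to divide the data into any bounded number of pure blocks.

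**Keywords.** Data purification, influence, mixed linear regression, mixture of experts, Massart noise.

## 1. Introduction

Large training sets are assembled from many sources, and the sources need not agree on how an input should be labeled. A single model fitted to such a set learns a compromise that may suit none of them. One would rather separate the sources and fit a simple model to each. When can this be done from the data alone, at a reasonable cost?

Huang, Mortveit and Reidys [15] propose an architecture of this kind. They treat the influence [8, 17] of one training point on another as a random variable $X$, delete points so as to lower its variance, and retrain. The aim is a partition into *pure* blocks, each consistent with one model. In their purification experiments one component holds 70% of the data. They ask for efficient algorithms, ask how the variance relates to the entropy of the mixture, and suggest that higher moments of $X$ carry more information. This paper addresses the question underneath their proposal: which components can be extracted efficiently at all?

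We consider training sets $Z=\{(x_t,y_t)\}_{t=1}^n$ with
$$
y_t=f_{I_t}(x_t)+\sigma\xi_t,\qquad \mathbb P(I_t=i)=p^t_i\quad(1\le i\le k).\tag{1}
$$
The inputs $x_t$ are arbitrary and fixed. The hidden indices $I_t$ and the standard Gaussian variables $\xi_t$ are all independent. We call the sequence of weight vectors $p^t$ the *router*.

For linear $f_i$ and a constant router, (1) is *mixed linear regression*. The worst-case problem is NP-hard already for $k=2$ [24], and algorithms have therefore relied on assumptions about the inputs. For Gaussian inputs, the work in [7, 9] has led to running time polynomial in $k$ [26]. Moment methods need nonsingular moment matrices [5], and list decoding needs anti-concentration [16]. The algebraic method of [22] is exact for noiseless data in general position. Such assumptions often fail for categorical inputs and nonlinear feature maps. For a *mixture of experts*, where the router varies, a recent analysis assumes Gaussian clusters of inputs [4].

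For arbitrary inputs, the polynomial-time results known to us require a *majority*. Diakonikolas, Park and Tzamos [10] recover a linear function that supplies each label with probability above $1/2$, and Chen, Koehler, Moitra and Yau [6] treat additive noise under the same condition. Zilber and Nadler [25] exploit imbalance to remove components one at a time.

We obtain three kinds of results.

1. Theorem 1 explains the role of majorities. It determines which components can be extracted by retraining, for arbitrary model classes. The remaining components can require exponentially many retrainings.
2. Theorem 2, the main result, removes the majority requirement for linear models. For fixed $k$, it recovers every identifiable component in polynomial time, under arbitrary inputs and an unknown router. Theorem 3 shows that a plurality also suffices, and Corollary 1 produces the partition into pure blocks.
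3. Theorem 4 shows that a tie between weights makes even a crude partition NP-hard to find.

Several ingredients are borrowed. The polynomial that vanishes on all components comes from [22] and [1], and regression on powers of the label from [5]. Hermite denoising and Newton interpolation are used for mixtures in [23]. Estimation through antisymmetric pairwise tests is the principle of [2], and solving the resulting game goes back to [12]. The new step is to write the unknown assignment of components to candidate labels, at all inputs at once, as a point of a known space of low dimension. The game can then be solved by linear programming.

The paper is organized as follows. Section 2 fixes terminology and collects basic facts. Section 3 states the results and outlines the arguments. Section 4 applies them to specific mixtures, and Section 5 discusses their limits. All proofs are in Section 6.

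## 2. Some preliminary facts

Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$ and $p(S)=\sum_{i\in S}p_i$. We count arithmetic operations. Solving a linear program and approximating the roots of a polynomial count as polynomial-time steps, as they are for data of finite precision.

A *linear mixture* is a sample (1) with $x_t\in\mathbb R^d$, $f_i(x)=\langle\beta_i,x\rangle$ and known $\sigma$. The vector $x_t$ may be the output of any feature map. Put $a_{t,i}=\langle\beta_i,x_t\rangle$. The mixture is *normalized* if $\sigma\le1$ and all $|a_{t,i}|\le1$. The error of an estimate of $\beta_i$ is
$$
\operatorname{err}_i(\hat\beta)=\frac1n\sum_t\langle\hat\beta-\beta_i,x_t\rangle^2 .
$$

Suppose the learner knows only that every $p^t$ lies in a compact convex set $W$ of probability vectors. The *margin* of component $i$ is
$$
\gamma_i(W)=\inf\Big\{d_{\rm TV}\Big(\sum_jp_j\delta_{a_j},\sum_jq_j\delta_{b_j}\Big):\ p,q\in W,\ a,b\in\mathbb R^k,\ a_i\ne b_i\Big\}.
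$$
We call component $i$ *identifiable* if $\gamma_i(W)>0$. By the next lemma the infimum is attained, so this says exactly that the law of the label at an input determines $f_i$ there.

**Lemma 1.** *We have*
$$
\gamma_i(W)=\min\{|p(S)-q(S')|:\ p,q\in W,\ i\in S\setminus S'\}.
$$
*In particular $p_i\ge\gamma_i(W)$ for $p\in W$. If $\gamma_i(W)=0$, then for every $n$ and every estimator there is a normalized linear mixture with router in $W$ and $\mathbb E\operatorname{err}_i\ge1/4$.*

For least squares, with residuals $r_t$ and Hessian $H=\frac1n\sum_tx_tx_t^T$, the influence between two points is
$$
X(\{z_t,z_s\})=-r_tr_s\Gamma_{ts},\qquad \Gamma_{ts}=x_t^TH^{-1}x_s .
$$
Here $H$ is inverted on the span of the inputs. Up to scaling and diagonal terms, the $j$-th moment of $X$ is one value of the quadratic form of the entrywise power $\Gamma^{\circ j}$. We use the whole column space $V_j\subset\mathbb R^n$ of this matrix, with $V_0$ the constant vectors.

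**Lemma 2.** *The space $V_j$ consists of the vectors $(g(x_t))_t$, where $g$ is a homogeneous polynomial of degree $j$. Thus $\dim V_j\le d^j$.*

For a real polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients. Put $Q^\sharp(y)=\mathbb E\,Q(y+\mathrm i\sigma\zeta)$ with $\zeta$ standard Gaussian. This is again a real polynomial.

**Lemma 3.** *In a normalized linear mixture, if $\deg Q\le2k$, then*
$$
\mathbb E\,Q^\sharp(y_t)=\sum_ip_i^tQ(a_{t,i}),\qquad \mathbb E\,Q^\sharp(y_t)^2\le(25k)^{2k}\|Q\|^2 .
$$

**Lemma 4.** *Let $U=(U_1,\dots,U_n)$ have independent vector-valued blocks with $\mathbb E\|U_t\|_2^2\le v^2$. Let $\mathcal K$ lie in a subspace of dimension $D$, and let all blocks of its elements have norm at most $\Lambda$. Then*
$$
\mathbb E\sup_{u\in\mathcal K}|\langle U-\mathbb EU,u\rangle|\le v\Lambda\sqrt{Dn}.
$$

## 3. Main results

We begin with arbitrary model classes. Identify a model with its vector of predictions, so that a class is a compact set $F\subset[-1,1]^n$. Its Rademacher complexity is $\mathcal R(F)=\mathbb E\sup_{f\in F}\frac1n\langle s,f\rangle$, with $s$ uniform on $\{\pm1\}^n$.

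A *retraining scheme* knows the labels and the weights, and it may use randomness and unlimited computation. It reaches $F$ only through *calls*. In a call it submits a convex function $\mathbb R^n\to\mathbb R$ and receives a minimizer over $F$. This covers deleting, reweighting and relabeling points under any convex loss, and measuring influence by retraining.

Let $\sigma=0$ and $f_1,\dots,f_k\in F$. Let the router be constant, with $p_1\ge\dots\ge p_k>0$. Define $\ell=\ell(p)\in\{0,\dots,k\}$ as the largest number such that
$$
p_i>p_{i+1}+\dots+p_k\qquad\text{for all }i\le\ell .
$$

**Theorem 1.** *Retraining extracts exactly the first $\ell$ components, in the following sense.*

*(a) There is $c=c(p)$ such that, for every $\epsilon\in(0,1/2]$, some scheme with at most $\epsilon^{-c}$ calls has the following property. For every class with $\mathcal R(F)\le\epsilon^c$, it returns $\hat f_1,\dots,\hat f_\ell\in F$ with $\mathbb E\frac1n\|\hat f_i-f_i\|_1\le\epsilon$.*

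*(b) If $\ell<k$, then for every $n$ there is a random instance with the following properties. The class $F$ is convex, $\mathcal R(F)\le n^{-1/4}+kn^{-1/2}$, and $\mathbb E\|f_i\|_2^2=n/2$ for $i>\ell$. The output $h\in\mathbb R^n$ of any scheme with $N$ calls satisfies, with probability at least $1-k(N+1)e^{-\sqrt n/2}$,*
$$
\|h-f_i\|_2^2\ge\|f_i\|_2^2-\sqrt n\ \text{ for all }i>\ell,\qquad\text{and}\qquad \|h\|_2^2\le\sqrt n\ \text{ if }h\in F.
$$

Thus in (b) the scheme does essentially no better than the zero model. The reason is geometric. Without a majority, the remaining weights are the side lengths of a closed polygon. The components can then be arranged so that their effects on every gradient cancel in expectation.

To go further one has to use the structure of the class. For linear models, identifiability is enough.

**Theorem 2.** *Let $\gamma=\gamma_1(W)>0$ and $\epsilon\in(0,1]$. There is a randomized algorithm which, for every normalized linear mixture with all $p^t\in W$, returns $\hat\beta$ with*
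$$
\mathbb E\operatorname{err}_1(\hat\beta)\le\epsilon^2+\Big(\frac{kd}{\gamma\epsilon}\Big)^{Ck^2}\frac1{\sqrt n}.
$$
*Here $C$ is an absolute constant, and the running time is polynomial in $n$, $d$ and $k^k$.*

By Lemma 1 the hypothesis on $W$ is necessary. The other components need not be identifiable. They may coincide on some inputs and have weight zero on others. The algorithm uses $W$ only through a finite table of separating hyperplanes.

The next theorem replaces the set $W$ by a condition on the most likely label. Say that component 1 has a *$(\gamma,\epsilon)$-plurality* at $t$ if every interval $J$ of length at most $\epsilon$ with $a_{t,1}\notin J$ satisfies
$$
p^t(\{i:a_{t,i}\in J\})\le p_1^t-\gamma .
$$

**Theorem 3.** *Let $\gamma,\epsilon\in(0,1]$. Consider a normalized linear mixture with $p_1^t\ge\gamma$ for all $t$, in which component 1 has a $(\gamma,\epsilon)$-plurality at all but $\alpha n$ inputs. A randomized algorithm with running time polynomial in $n$, $d$ and $k$ returns $\hat\beta$ with*
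$$
\mathbb E\operatorname{err}_1(\hat\beta)\le\epsilon^2+\frac{12\alpha}{\gamma}+\Big(\frac{kd}{\gamma\epsilon}\Big)^{Ck}\frac1{\sqrt n}.
$$

We outline both proofs. Since the router is arbitrary, the moments of $y_t$ are not polynomials in $x_t$, and regression on them fails. However, the coefficients of $\prod_i(u-a_{t,i})^2$ are polynomials in $x_t$, and this product vanishes at every component regardless of its weight. A first linear program uses this to find a short list of candidate labels at each input.

**Lemma 5.** *In a normalized linear mixture, color each index red or blue by a fair coin. From the inputs and the red labels one can compute, in polynomial time, lists $b_{t,1},\dots,b_{t,2k}\in[-1,1]$ for all $t$, such that*
$$
P_t(u)=\prod_{l=1}^{2k}(u-b_{t,l})\qquad\text{and}\qquad\rho_t=\sum_ip_i^t|P_t(a_{t,i})|
$$
*satisfy $\mathbb E\sum_t\rho_t\le(kd)^{O(k)}\sqrt n$.*

It remains to decide which candidate belongs to component 1. Put $\eta=\epsilon/(4k)$. Given a list, cut the real line at the midpoint of every gap of length at least $2\eta$ between consecutive list points. Call the pieces *cells*, and add empty cells so that there are $2k$. The *core* of a cell is the set of points at distance less than $\eta$ from its list points. It is an interval of length at most $\epsilon$ inside the cell. Outside the cores, the list polynomial satisfies $|P|\ge\eta^{2k}$.

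**Lemma 6.** *Let $\chi_c$ be the indicator of cell $c$. One can compute polynomials $Q_c$ of degree less than $2k$, zero for empty cells, such that*
$$
\sum_cQ_c=1,\qquad\|Q_c\|\le(4/\eta)^{2k},\qquad|Q_c(a)-\chi_c(a)|\le(2/\eta)^{2k}|P(a)|\quad(a\in\mathbb R).
$$

The degree does not depend on $\epsilon$. Hence the statement "component $i$ lies in cell $c$" is, up to a small error, a polynomial of bounded degree in $\beta_i$. The assignments at all inputs together form a point of a known space built from the $V_j$. A second linear program searches that space using the blue labels.

When all components are identifiable, Theorem 2 can be iterated at finer and finer scales. The dependence on the size of the parameters then becomes polylogarithmic.

**Corollary 1.** *Suppose $\gamma_i(W)\ge\gamma>0$ for all $i$. Consider a linear mixture with router in $W$, $\|x_t\|_2\le1$ and $\|\beta_i\|_2\le B$. Let $0<\tau\le B$ and $\bar\sigma=\sigma\sqrt{2\log(40n)}$. For fixed $k$, a polynomial-time algorithm returns $\theta_1,\dots,\theta_k$ and a set of at most*
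$$
\Big(\frac{kd\,(1+\bar\sigma/\tau)\log_2(2B/\tau)}{\gamma}\Big)^{O(k^2)}
$$
*exceptional indices. With probability at least $9/10$, we have $|\langle\theta_i-\beta_i,x_t\rangle|\le\tau$ for every $i$ and every index $t$ that is not exceptional.*

For example, let $\sigma=0$, let all $a_{t,i}$ be multiples of $2^{-b}$, and take $\tau=2^{-b-2}$. Outside the exceptional set, rounding then recovers every $a_{t,i}$ and divides the data into $k$ exactly pure blocks. For fixed $k$, the number of exceptions is polynomial in $d$, $b$, $\log B$ and $1/\gamma$, and does not depend on $n$.

For a constant router with positive weights, Lemma 1 shows that Corollary 1 applies unless there is a *tie*: disjoint nonempty sets with $p(S)=p(S')$. At a tie one might give up on the true components and ask for any small partition into pure blocks. This too is intractable.

**Theorem 4.** *(a) For every $\delta>0$ there is $\tau>0$ such that, given rational inputs $x_1,\dots,x_n$, it is NP-hard to distinguish the following cases.*

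- *Some $\beta$ satisfies $\langle\beta,x_t\rangle=\pm1$ for all $t$.*
- *Every $\beta$ satisfies $\big||\langle\beta,x_t\rangle|-1\big|\le\tau$ for at most $\delta n$ indices.*

*(b) Let $p$ have a tie $p(S)=p(S')=q$, and let $K$ and $c$ be constants. Unless $\mathrm{NP}=\mathrm{RP}$, there is $\tau>0$ for which no randomized polynomial-time algorithm does the following. On every noiseless normalized linear mixture with constant router $p$ and $n\ge d^c$, it returns, with probability at least $2/3$, $K$ linear models that together fit all but $qn$ labels within $\tau$.*

## 4. Applications

We apply the results to the mixing proportions used in [15], to mixtures without a majority, and to the measurement of heterogeneity.

### 4.1. Two distributions

For $p=(0.7,0.3)$ we have $\ell=2$. Retraining therefore recovers both components from any class of small Rademacher complexity, convex or not. The same holds for every unequal pair. At $(0.5,0.5)$, Theorem 4 rules out an efficient partition even for linear models. The equal mix, where [15] observe the largest variance, is the only intractable one.

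### 4.2. Three or more distributions

For $p=(0.7,0.15,0.15)$ we have $\ell=1$. The large component can be extracted by retraining, but dividing the remainder is NP-hard.

For $p=(0.4,0.35,0.25)$ we have $\ell=0$, so no retraining scheme extracts any component from every class. The subset sums differ by at least $0.05$, so Corollary 1 recovers all three components of a linear mixture.

Now let the router vary freely subject to $0.38\le p_1^t\le0.48$ and $p_2^t,p_3^t\le0.34$. A set containing 1 has weight in $[0.38,0.48]\cup[0.66,1]$. Any other set has weight in $[0,0.34]\cup[0.52,0.62]$. Hence $\gamma_1(W)\ge0.04$, and Theorem 2 recovers component 1. It never has a majority, and the other two components are not identifiable.

Finally, take ten models with $p_1^t\ge0.2$ and all other weights at most $0.15$. Theorem 3 applies with $\gamma=0.05$. For $\alpha$ one may take the fraction of inputs at which two of the other nine models agree within $\epsilon$.

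### 4.3. Measuring heterogeneity

In [15] heterogeneity is identified with entropy. For a given set $Z$ and the linear class, let $E(Z)$ be the least entropy of the block proportions of a partition into pure blocks.

Give every input of Theorem 4(a) the label 1. In the first case $\beta$ and $-\beta$ fit all points, so $E(Z)\le\log2$. In the second case every pure block has at most $\delta n$ points, so $E(Z)\ge\log(1/\delta)$. Unless $\mathrm P=\mathrm{NP}$, no statistic computable in polynomial time separates entropy $\log 2$ from an arbitrarily large constant on all data sets. This includes the variance of least squares influence.

## 5. Discussion

The results separate three regimes for a constant router. If each weight exceeds the sum of the smaller ones, retraining untangles every class of small complexity. If this fails but there is no tie, retraining cannot work for all classes, while powers of influence untangle linear models. At a tie, linear models are intractable as well. The linear algorithms also tolerate an unknown dependence of the weights on the input, which is the situation in which routing new inputs is useful.

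There are limits. We do not analyze the greedy variance descent of [15], and we use none of the theorems of that paper. Theorem 1(a) assumes exact training. Theorems 2 and 3 concern real labels with a known noise level and do not cover logistic models. Their sample bounds are polynomial for fixed $k$ but far from practical.

We do not know the best exponent of $d$ as a function of $k$. It also remains open which nonlinear classes have enough structure to pass the barrier of Theorem 1.

## 6. Proofs

### 6.1. Proofs of basic facts

*Proof of Lemma 1.* Suppose $a_i\ne b_i$. The two laws give the point $a_i$ the masses $p(S)$ and $q(S')$, where $S=\{j:a_j=a_i\}$ and $S'=\{j:b_j=a_i\}$. Since $i\in S\setminus S'$, their distance is at least the stated minimum. Taking for $a$ and $b$ the indicator vectors of $S$ and $S'$ gives equality. The choice $S=\{i\}$, $S'=\emptyset$ gives $p_i\ge\gamma_i(W)$.

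Suppose $p(S)=q(S')$ with $i\in S\setminus S'$. Let the inputs be standard basis vectors. At each basis vector, toss a coin to choose either the values $1_S$ with weights $p$, or the values $1_{S'}$ with weights $q$. The labels are independent of the coins, and $\beta_i$ is uniform on $\{0,1\}^d$. Every estimator thus has average error at least $1/4$. ∎

*Proof of Lemma 2.* The matrix $\Gamma^{\circ j}$ is the Gram matrix of the tensors $(H^{-1/2}x_t)^{\otimes j}$. The column space of a Gram matrix consists of the evaluations of linear functionals on the underlying vectors. ∎

*Proof of Lemma 3.* By rotation invariance, $\mathbb E(\xi+\mathrm i\zeta)^j=0$ for $j\ge1$. Taylor expansion gives $\mathbb E\,Q(a+\sigma\xi+\mathrm i\sigma\zeta)=Q(a)$. For $|a|\le1$, the integrand has modulus at most $\|Q\|(1+|\xi|+|\zeta|)^{2k}$. The $L^{4k}$ norm of $1+|\xi|+|\zeta|$ is at most $5\sqrt k$. Jensen's inequality gives the second claim. ∎

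*Proof of Lemma 4.* The covariance of $U$ is block diagonal and has norm at most $v^2$. The projection of $U-\mathbb EU$ onto the subspace therefore has expected squared norm at most $v^2D$. Apply the Cauchy–Schwarz inequality, using $\|u\|_2\le\Lambda\sqrt n$. ∎

### 6.2. Proofs for main results

*Proof of Theorem 1(a).* Assume $\ell\ge1$. Write $|f|=\frac1n\|f\|_1$ and $\gamma=\min_{i\le\ell}(p_i-\sum_{j>i}p_j)$. Set $\epsilon_\ell=\epsilon$ and $\epsilon_{i-1}=(\gamma\epsilon_i/16)^2$. For suitable $c$ we have $\mathcal R(F)\le\epsilon_0$. We construct $\hat f_i$ with $\mathbb E|\hat f_i-f_i|\le\epsilon_i$ by induction on $i$.

Put $s=\gamma\epsilon_i/8$ and $\phi(u)=\sqrt{u^2+s^2}$, so that $|\phi'|\le1$ and $0\le\phi''\le1/s$. Define
$$
\hat L(f)=\frac1n\sum_t\Big[\phi(f(t)-y_t)-\sum_{j<i}p_j\,\phi(f(t)-\hat f_j(t))\Big].
$$
We run the Frank–Wolfe method on $\operatorname{conv}F$, as in [18]. At the current point $f$, one call finds $g\in F$ that maximizes $\langle\nabla\hat L(f),f-g\rangle$. If the maximum exceeds $s$, replace $f$ by $f+\lambda(g-f)$ with $\lambda=s^2/4$. This lowers $\hat L$ by at least $\lambda s-2\lambda^2/s=s^3/8$. Since $|\hat L|\le3$, after $O(s^{-3})$ calls we have
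$$
\langle\nabla\hat L(f),f-f_i\rangle\le s.\tag{2}
$$

Let $\tilde L$ be $\hat L$ with each $\hat f_j$ replaced by $f_j$. This changes the left side of (2) by at most $\frac2s\sum_{j<i}p_j|\hat f_j-f_j|$, whose expectation is at most $2\epsilon_{i-1}/s$. The mean of $\tilde L$ is the convex function
$$
L(f)=\frac1n\sum_t\sum_{j\ge i}p_j\,\phi(f(t)-f_j(t)).
$$
The maps $u\mapsto\phi'(u-y_t)(u-f_i(t))$ are $3/s$-Lipschitz on $[-1,1]$. Symmetrization and the contraction inequality [19] therefore give
$$
\mathbb E\sup_{g\in\operatorname{conv}F}\langle\nabla L(g)-\nabla\tilde L(g),g-f_i\rangle\le6\mathcal R(F)/s\le6\epsilon_{i-1}/s .
$$
Since $L$ is convex, $\phi(u)\ge|u|$ and $\phi$ is 1-Lipschitz,
$$
\langle\nabla L(f),f-f_i\rangle\ge L(f)-L(f_i)\ge\gamma|f-f_i|-s .
$$
Together these bounds give $\gamma\,\mathbb E|f-f_i|\le2s+8\epsilon_{i-1}/s=\gamma\epsilon_i/2$. One more call returns a point $\hat f_i\in F$ nearest to $f$ in $|\cdot|$, which at most doubles the error. The total number of calls is $O(\ell\epsilon_0^{-3/2})$. ∎

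*Proof of Theorem 1(b).* The largest of $p_{\ell+1},\dots,p_k$ is at most the sum of the others. They are thus the sides of a closed, possibly degenerate, polygon. That is, there are angles $\varphi_i$ with
$$
\sum_{i>\ell}p_ie^{\mathrm i\varphi_i}=0.\tag{3}
$$
Draw independent uniform angles $u_1,\dots,u_n$. Put $f_i(t)=\cos(u_t+\varphi_i)$ for $i>\ell$, and $f_i=0$ for $i\le\ell$. With $r=n^{1/4}$, let
$$
F_0=\{f:\|f\|_\infty\le1,\ \|f\|_2\le r\},\qquad F=\operatorname{conv}(F_0\cup\{f_1,\dots,f_k\}).
$$
Then $\mathcal R(F)\le(r+k)/\sqrt n$.

We claim that, given the labels, the coordinates of each $f_i$ are independent and have mean zero. Independence is clear. Let $i>\ell$. On the event $I_t\le\ell$, the label is $0$ and $u_t$ is uniform. On the event $I_t>\ell$, the angle $v_t=u_t+\varphi_{I_t}$ is uniform and independent of $I_t$, and $y_t=\cos v_t$. Given $v_t$, the mean of $f_i(t)=\operatorname{Re}\big(e^{\mathrm i(v_t+\varphi_i)}e^{-\mathrm i\varphi_{I_t}}\big)$ vanishes by (3). This proves the claim.

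By Hoeffding's inequality, every vector $w$ determined by the labels and the coins of the scheme satisfies
$$
\mathbb P(\langle w,f_i\rangle>r\|w\|_2)\le e^{-r^2/2}.\tag{4}
$$
Since $F_0$ is the intersection of a cube and a ball, its support function is
$$
\psi(w)=\min_{w'+w''=w}\big(\|w'\|_1+r\|w''\|_2\big).
$$
Applying (4) to the optimal $w''$, as in [20], gives $\mathbb P(\langle w,f_i\rangle>\psi(w))\le e^{-r^2/2}$.

Run the scheme against $F_0$, with a fixed rule for choosing minimizers. Its queries and its output $h$ then depend only on the labels and its coins. If the answer to a query is $f^0$, the query has a subgradient $-w$ at $f^0$ with $\langle w,f^0\rangle=\psi(w)$. If $\langle w,f_i\rangle\le\psi(w)$ for all $i$, then $f^0$ is also a minimizer over $F$. Let the oracle for $F$ return $f^0$ whenever it is a minimizer.

Outside an event of probability $k(N+1)e^{-r^2/2}$, the runs against $F$ and $F_0$ therefore coincide, and $\langle h,f_i\rangle\le r\|h\|_2$ for all $i$. Then
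$$
\|h-f_i\|_2^2\ge\|f_i\|_2^2+\|h\|_2^2-2r\|h\|_2\ge\|f_i\|_2^2-r^2 .
$$
If $h\in F$, then also $\|h\|_2^2\le\max_{f\in F}\langle h,f\rangle\le r\|h\|_2$. ∎

*Proof of Lemma 5.* Let $\mathcal K$ be the polytope of families $(R_t)_{t\le n}$ of monic polynomials of degree $2k$ with the following properties.

- Each $R_t$ satisfies $\|R_t\|\le4^k$.
- Each $R_t$ is nonnegative at the multiples of $1/n$ in $[-1,1]$.
- For each $j$, the coefficients of $u^{2k-j}$ in $R_1,\dots,R_n$ form a vector in $V_j$.

By Lemma 2, $\mathcal K$ contains the family $R_t^*(u)=\prod_i(u-a_{t,i})^2$. Let $\hat R$ minimize $2\sum_{t\text{ red}}R_t^\sharp(y_t)$ over $\mathcal K$.

For fixed $R$, the mean of this objective over colors and labels is $\sum_{t,i}p_i^tR_t(a_{t,i})$, which is zero at $R^*$. The objective is linear in $R$, and $\mathcal K$ lies in a space of dimension at most $(2k+1)d^{2k}$. Lemmas 3 and 4 give
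$$
\mathbb E\sum_{t,i}p_i^t\hat R_t(a_{t,i})\le(kd)^{O(k)}\sqrt n.\tag{5}
$$

On $[-1,1]$ we have $|\hat R_t'|\le2k4^k$, and hence $|\hat R_t|\le\hat R_t+4k4^k/n$. Project each complex root of $\hat R_t$ onto the segment $[-1,1]$. This does not increase its distance to any point of the segment. Choose $b_{t,l}\in[-1,1]$ within $1/n$ of the $l$-th projected root. On $[-1,1]$ we obtain
$$
|P_t|\le|\hat R_t|+2k4^k/n\le\hat R_t+6k4^k/n,
$$
and the lemma follows from (5). ∎

*Proof of Lemma 6.* Each $\chi_c$ is constant near every list point. Let $Q_c$ be its Hermite interpolant at the $2k$ list points, counted with multiplicity. Since $\sum_c\chi_c=1$, we have $\sum_cQ_c=1$.

The last claim is trivial at list points, so fix $a$ outside the list. Consider the divided difference of $\chi_c$ on $j+1$ nodes taken from the list and $a$. We show by induction that its absolute value is at most $(2/\eta)^j$. This is clear for $j=0$. If $j\ge1$ and all nodes lie in one cell, the divided difference is zero. Otherwise two nodes lie in different cells. One of them is a list point, so they are at least $\eta$ apart. The recursion for divided differences, applied to this pair, completes the induction.

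Newton's formula now gives $\|Q_c\|\le\sum_{j<2k}(2/\eta)^j2^j\le(4/\eta)^{2k}$. Its remainder $\chi_c(a)-Q_c(a)$ is $P(a)$ times a divided difference of order $2k$. ∎

*Common setup for Theorems 2 and 3.* Put $M=kd/(\gamma\epsilon)$. The notation $O^*(\cdot)$ hides a factor $M^{O(k^2)}$ for Theorem 2 and a factor $M^{O(k)}$ for Theorem 3. In both cases $p_1^t\ge\gamma$ for all $t$.

Apply Lemma 5, and condition on the colors and the red labels. The lists are then fixed, and the blue labels are independent with their original laws. For blue $t$, let $Q_{t,c}$ be the polynomials of Lemma 6. Let $\omega_t(i)$ be the cell that contains $a_{t,i}$, and put $\kappa_t(c)=p^t(\{i:\omega_t(i)=c\})$. By Lemmas 3 and 6,
$$
\mathbb E\,Q_{t,c}^\sharp(y_t)=\kappa_t(c)+O^*(\rho_t),\qquad|P_t(a_{t,1})|\le\rho_t/\gamma.\tag{6}
$$

Each algorithm selects a nonempty cell $\hat c_t$ for every blue $t$. It then repeats everything with the colors exchanged. Call $t$ a *miss* if $\hat c_t\ne\omega_t(1)$, and let $\hat a_t$ be a list point in $\hat c_t$.

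We always have $|\hat a_t-a_{t,1}|\le2$. The difference is at most $\epsilon$ if $t$ is not a miss and $a_{t,1}$ lies in a core. By (6) and Lemma 5, the expected number of $t$ with $a_{t,1}$ outside the cores is $O^*(\sqrt n)$.

Let $\hat\beta$ be the least squares fit to $(\hat a_t)_t$. Its predictions are the projection of this vector onto $V_1$, which contains $(a_{t,1})_t$. Hence
$$
\mathbb E\operatorname{err}_1(\hat\beta)\le\epsilon^2+\frac4n\,\mathbb E[\text{number of misses}]+O^*(n^{-1/2}).\tag{7}
$$
In the next two proofs, $t$ ranges over the blue indices.

*Proof of Theorem 2.* A *pattern* is a map $\mu:[k]\to[2k]$ from components to cells. Let $\mu_*p$ be the image of $p$ under $\mu$, so that $\kappa_t=(\omega_t)_*p^t$.

**Step 1: pairwise tests.** If $\mu(1)\ne\nu(1)$, the compact convex sets $\mu_*W$ and $\nu_*W$ are at total variation distance at least $\gamma$. By the minimax theorem there is $h\in[0,1]^{2k}$ with $\langle h,\nu_*p-\mu_*q\rangle\ge\gamma$ for all $p,q\in W$. Subtracting a constant from $h$ gives $g_{\mu\nu}\in[-1,1]^{2k}$ with
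$$
\langle g_{\mu\nu},\nu_*p\rangle\ge\gamma/2,\qquad\langle g_{\mu\nu},\mu_*p\rangle\le-\gamma/2\qquad(p\in W).\tag{8}
$$
We may take $g_{\nu\mu}=-g_{\mu\nu}$. Put $g_{\mu\nu}=0$ if $\mu(1)=\nu(1)$. Define the observable quantities
$$
Y_t(\mu,\nu)=\sum_cg_{\mu\nu}(c)\,Q_{t,c}^\sharp(y_t).
$$

**Step 2: a polytope that contains the truth.** Put
$$
\lambda_t^*(\mu)=\prod_{i=1}^kQ_{t,\mu(i)}(a_{t,i})^2 .
$$
These numbers are nonnegative, and their sum over $\mu$ is $\prod_i\sum_cQ_{t,c}(a_{t,i})^2$. By Lemma 6 and the Cauchy–Schwarz inequality, this sum lies between
$$
\Lambda_0=(2k)^{-k}\qquad\text{and}\qquad\Lambda_1=\big(2k(4/\eta)^{4k}\big)^k .
$$
Expanding the product gives
$$
\lambda_t^*(\mu)=\sum_{j\in\{0,\dots,4k\}^k}c_{t,\mu,j}\,v_j(t),\qquad v_j(t)=\prod_ia_{t,i}^{j_i},
$$
where the coefficients $c_{t,\mu,j}$ are known and $v_j\in V_{j_1+\dots+j_k}$. Letting each $v_j$ range over that space produces a known linear space of arrays, of dimension at most $(4k+1)^kd^{4k^2}$.

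Let $\mathcal K$ be the polytope of nonnegative arrays $\lambda$ in this space with $\Lambda_0\le\sum_\mu\lambda_t(\mu)\le\Lambda_1$ for all $t$. Then $\lambda^*\in\mathcal K$.

**Step 3: the game.** The bilinear form
$$
G(\lambda,\lambda')=\sum_t\sum_{\mu,\nu}\lambda_t(\mu)\lambda_t'(\nu)Y_t(\mu,\nu)
$$
is antisymmetric. By the minimax theorem, some $\hat\lambda\in\mathcal K$ has $G(\hat\lambda,\lambda')\le0$ for all $\lambda'\in\mathcal K$. Dualizing the maximum over $\lambda'$ turns the search for $\hat\lambda$ into one linear program, of size polynomial in $n$ and $k^k$. Select the cell $\hat c_t$ that maximizes $\sum_{\mu:\mu(1)=c}\hat\lambda_t(\mu)$. It is nonempty, since arrays in $\mathcal K$ vanish on patterns that use an empty cell.

**Step 4: analysis.** Put $U_t(\mu)=\sum_\nu\lambda_t^*(\nu)Y_t(\mu,\nu)$. The blocks $U_t$ are independent and have second moments $O^*(1)$. Since $\langle\hat\lambda,U\rangle=G(\hat\lambda,\lambda^*)\le0$, Lemma 4 gives
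$$
\mathbb E\langle\hat\lambda,\mathbb EU\rangle\le O^*(\sqrt n).\tag{9}
$$

We now bound $\mathbb EU_t$ from below. If $\nu(i)\ne\omega_t(i)$, Lemma 6 gives $\lambda_t^*(\nu)=O^*(|P_t(a_{t,i})|)$. Consequently, for every $\nu$,
$$
\lambda_t^*(\nu)\,\|\nu_*p^t-\kappa_t\|_1\le2\lambda_t^*(\nu)\sum_{i:\nu(i)\ne\omega_t(i)}p_i^t=O^*(\rho_t).
$$
No lower bound on the weights is needed here. With (6) and (8), this gives
$$
\mathbb EU_t(\mu)=\sum_\nu\lambda_t^*(\nu)\langle g_{\mu\nu},\nu_*p^t\rangle+O^*(\rho_t)\ge\frac\gamma2\sum_{\nu:\nu(1)\ne\mu(1)}\lambda_t^*(\nu)-O^*(\rho_t).
$$
By the second part of (6), the patterns with $\nu(1)\ne\omega_t(1)$ have total $\lambda_t^*$-mass $O^*(\rho_t)$. Hence
$$
\mathbb EU_t(\mu)\ge\frac{\gamma\Lambda_0}2\,\mathbf 1[\mu(1)\ne\omega_t(1)]-O^*(\rho_t).
$$
If $t$ is a miss, then $\hat\lambda_t$ gives mass at least $\Lambda_0/2$ to the patterns with $\mu(1)\ne\omega_t(1)$. By (9), the expected number of misses is therefore $O^*(\sqrt n+\sum_t\rho_t)$. Average over the colors and the red labels using Lemma 5, and apply (7). ∎

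*Proof of Theorem 3.* Write $Q_{t,c}(u)=\sum_{j<2k}q_{t,c,j}u^j$. Let $\mathcal K$ be the polytope of arrays
$$
\lambda_t(c)=\sum_{j<2k}q_{t,c,j}\,v_j(t),\qquad v_0\equiv1,\quad v_j\in V_j,\quad\|v_j\|_\infty\le1 .
$$
Their entries are $O^*(1)$, and $\sum_c\lambda_t(c)=1$. The polytope contains
$$
\lambda_t^*(c)=Q_{t,c}(a_{t,1})=\mathbf 1[c=\omega_t(1)]+O^*(\rho_t).
$$
Write $u^+$ and $u^-$ for positive and negative parts. By linear programming, find $\hat\lambda\in\mathcal K$ that maximizes
$$
\Phi(\lambda)=\sum_{t,c}\big[\lambda_t(c)\,Q_{t,c}^\sharp(y_t)-2\lambda_t(c)^-\big],
$$
and let $\hat c_t$ maximize $\hat\lambda_t(c)$. If $\bar\Phi$ is the mean of $\Phi$, Lemma 4 gives $\mathbb E[\bar\Phi(\lambda^*)-\bar\Phi(\hat\lambda)]\le O^*(\sqrt n)$.

Put $\Delta_t(c)=\kappa_t(\omega_t(1))-\kappa_t(c)\in[-1,1]$. By (6), index $t$ contributes $D_t+O^*(\rho_t)$ to $\bar\Phi(\lambda^*)-\bar\Phi(\hat\lambda)$, where
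$$
D_t=\sum_c\big[\hat\lambda_t(c)\Delta_t(c)+2\hat\lambda_t(c)^-\big]\ge\sum_c\big[\hat\lambda_t(c)^+\Delta_t(c)+\hat\lambda_t(c)^-\big]\ge-1 .
$$

Suppose the plurality condition holds at $t$, and let $c\ne\omega_t(1)$. The core of $c$ carries weight at most $p_1^t-\gamma$. The weight outside all cores is at most $\eta^{-2k}\rho_t$. So $\Delta_t(c)\ge\gamma-O^*(\rho_t)$. At a miss we have $\sum_{c\ne\omega_t(1)}\hat\lambda_t(c)^+\ge1/2$. Thus
$$
D_t\ge\frac\gamma2\,\mathbf 1[t\text{ is a miss}]-O^*(\rho_t).
$$
At the at most $\alpha n$ other indices we use $D_t\ge-1$. Summing over both colors, the expected number of misses is at most $\alpha n+2\alpha n/\gamma+O^*(\sqrt n)$. Now apply (7). ∎

*Proof of Corollary 1.* Write $\|v\|_A^2=v^TAv$. We maintain vectors $\theta_i$ and a positive definite matrix $A$ with
$$
\|\theta_i-\beta_i\|_A\le1\qquad\text{for all }i,\tag{10}
$$
starting from $\theta_i=0$ and $A=B^{-2}I$. Put $w_t=\|x_t\|_{A^{-1}}$. By (10), $|\langle\theta_i-\beta_i,x_t\rangle|\le w_t$. Call $t$ *open* if $w_t>\tau$.

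For open $t$, take the $k$ closed intervals of radius $w_t+\bar\sigma$ around the numbers $\langle\theta_i,x_t\rangle$. Let $\iota_t(i)$ be the least index whose interval lies in the same connected component of their union as the interval of $i$. A round selects $m$ open indices that have unused labels and share the same map $\iota$, where $m$ is fixed below. If there is no such batch, we stop and declare the open indices exceptional.

On the batch, put $h_t=2k(w_t+\bar\sigma)$, $x_t'=x_t/h_t$ and $\beta_i'=\beta_i-\theta_{\iota(i)}$. With fresh standard Gaussians $\xi_t'$, put
$$
y_t'=\frac{y_t-\langle\theta_{\iota(I_t)},x_t\rangle}{h_t}+\sqrt{1-\sigma^2/h_t^2}\;\xi_t' .
$$
By (10), $|\langle\beta_i',x_t'\rangle|\le1$. Given the earlier rounds, the pairs $(x_t',y_t')$ therefore form a normalized linear mixture with parameters $\beta_i'$, noise level 1 and router in $W$.

With probability at least $19/20$, all $|\sigma\xi_t|$ are at most $\bar\sigma$. In that case, as long as (10) holds, $y_t$ lies in the interval of $I_t$ and so reveals $\iota(I_t)$. It thus suffices to analyze the algorithm that is told $\iota(I_t)$ on each batch.

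Apply Theorem 2 to each component of this mixture, and add $\theta_{\iota(i)}$ to obtain an estimate $\tilde\beta_i$ of $\beta_i$. Put
$$
\Sigma=\frac{6d}m\sum_{t\text{ in batch}}\frac{x_tx_t^T}{w_t^2},\qquad T=d\log_2\frac{6dB^2}{\tau^2}.
$$
Since $h_t/w_t\le2k(1+\bar\sigma/\tau)$, a suitable $\epsilon$ and a batch size $m=(kdT(1+\bar\sigma/\tau)/\gamma)^{O(k^2)}$ give $\mathbb E\|\tilde\beta_i-\beta_i\|_\Sigma^2\le1/(20kT)$. Except with probability $1/(20T)$, we then have $\|\tilde\beta_i-\beta_i\|_\Sigma\le1$ for all $i$.

We merge the two ellipsoids as in [21]. With $\lambda=1/(2d)$, replace $A$ by $A'=(1-\lambda)A+\lambda\Sigma$, and replace $\theta_i$ by the minimizer of
$$
\theta\mapsto(1-\lambda)\|\theta-\theta_i\|_A^2+\lambda\|\theta-\tilde\beta_i\|_\Sigma^2 .
$$
This function is nonnegative, has quadratic part $A'$, and is at most 1 at $\beta_i$. So (10) persists.

Since $\operatorname{tr}(A^{-1}\Sigma)=6d$,
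$$
\det A'\ge(1-\lambda)^d(1+6d\lambda)\det A\ge2\det A .
$$
Also $\Sigma\preceq6d\tau^{-2}I$, so $A\preceq6d\tau^{-2}I$ throughout. There are therefore at most $T$ rounds, and the total failure probability is at most $1/10$. At the end at most $mT$ indices have been used, and fewer than $mk^k$ unused indices are open. ∎

*Proof of Theorem 4.* We use the subspace construction of [14, 3]. Soundness follows from anti-concentration, in the spirit of the hardness of linear systems in [13].

An instance of Smooth Label Cover is a regular graph $(\mathcal V,\mathcal E)$ with a map $\pi_{ev}:[r]\to[r']$ for each edge $e$ and endpoint $v$. A labeling $j:\mathcal V\to[r]$ satisfies $e=vw$ if $\pi_{ev}(j(v))=\pi_{ew}(j(w))$. We need the following result of [14], as stated in [3, Theorem 2.1]. For all $\zeta,\kappa>0$ there are constants $r,r'$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have two further properties.

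- For every $v$ and all $j\ne j'$, at most a $\kappa$ fraction of the edges $e$ at $v$ have $\pi_{ev}(j)=\pi_{ev}(j')$.
- Any $\alpha$ fraction of the vertices spans at least an $\alpha^2/2$ fraction of the edges.

(a) Put $m=16/\delta^2$, $\kappa=\delta^2/(32m)$, $\zeta=\delta^2/(16m^2)$ and $\tau=1/(8r^2)$. Let $\mathcal H$ be the space of families $\beta=(\beta_v)_{v\in\mathcal V}$ of vectors in $\mathbb R^r$ such that, for every edge $e=vw$ and every $l\in[r']$,
$$
\sum_{j:\pi_{ev}(j)=l}\beta_v(j)=\sum_{j:\pi_{ew}(j)=l}\beta_w(j).\tag{11}
$$
For $v\in\mathcal V$ and $s\in\{\pm1\}^r$, let $x_{v,s}\in\mathcal H$ represent the functional $\beta\mapsto\langle s,\beta_v\rangle$ on $\mathcal H$. These rational vectors are the inputs, and they can be computed in polynomial time. Only $\beta\in\mathcal H$ need be considered. A satisfying labeling $j$ gives the first case, with $\beta_v=e_{j(v)}$.

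Conversely, suppose $\big||\langle s,\beta_v\rangle|-1\big|\le\tau$ for more than a $\delta$ fraction of the pairs $(v,s)$. Let $\mathcal V'$ consist of the vertices for which this holds for at least a $\delta/2$ fraction of the $s$. Then $|\mathcal V'|\ge\delta|\mathcal V|/2$.

For $v\in\mathcal V'$, put $L_v=\{j:|\beta_v(j)|>\tau\}$. Since $\|\beta_v\|_1\ge1/2$, some $j_v\in L_v$ has $|\beta_v(j_v)|\ge1/(2r)$. By the Littlewood–Offord inequality of Erdős [11], $\langle s,\beta_v\rangle$ lies in a given closed interval of length $2\tau$ with probability at most $|L_v|^{-1/2}$. Two such intervals have total probability at least $\delta/2$, so $|L_v|\le m$.

At least a $\delta^2/8$ fraction of the edges lie inside $\mathcal V'$. Discard an edge if, at one of its endpoints $v$, another element of $L_v$ has the same image as $j_v$. This removes at most a $2m\kappa=\delta^2/16$ fraction of all edges.

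Let $e=vw$ be a remaining edge inside $\mathcal V'$, and let $l=\pi_{ev}(j_v)$. The left side of (11) has absolute value at least $1/(2r)-r\tau>r\tau$. Hence some $j\in L_w$ has $\pi_{ew}(j)=l$. Labeling each $v\in\mathcal V'$ uniformly from $L_v$ thus satisfies an expected fraction of at least $\delta^2/(16m^2)=\zeta$ of the edges. This proves (a).

(b) Apply (a) with $\delta=q/(4K)$. Repeat all inputs equally often, so that $n\ge d^c$ and $n$ is large. This preserves both cases. Draw independent labels equal to $1$, $-1$ and $0$ with probabilities $q$, $q$ and $1-2q$.

In the first case, this sample is a mixture with router $p$. Its parameters are $\beta_i=\beta$ for $i\in S$, $\beta_i=-\beta$ for $i\in S'$, and $\beta_i=0$ otherwise. With probability at least $9/10$, at least $3qn/2$ labels are nonzero. If the algorithm also succeeds, one of its models fits at least $qn/(2K)>\delta n$ nonzero labels within $\tau$. This can be checked in polynomial time, and it is impossible in the second case. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

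## References

1. S. Arora and R. Ge. New algorithms for learning in presence of errors. ICALP, 2011.
2. Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 2017.
3. J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. FOCS, 2015. arXiv:1412.4413.
4. A. Candocia, A. Varma and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184.
5. A. Chaganty and P. Liang. Spectral experts for estimating mixtures of linear regressions. ICML, 2013.
6. S. Chen, F. Koehler, A. Moitra and M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. FOCS, 2021.
7. S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC, 2020.
8. R. D. Cook and S. Weisberg. Characterizations of an empirical influence function for detecting influential cases in regression. *Technometrics* 22, 1980.
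9. I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. FOCS, 2025.
10. I. Diakonikolas, J. Park and C. Tzamos. ReLU regression with Massart noise. NeurIPS, 2021.
11. P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.
12. P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.* 51, 1984.
13. V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.* 39, 2009.
14. V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. SODA, 2012.
15. F. W. Huang, H. S. Mortveit and C. M. Reidys. Divide and predict: an architecture for input space partitioning and enhanced accuracy. arXiv:2603.08649.
16. S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. NeurIPS, 2019.
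17. P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. ICML, 2017.
18. S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.
19. M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
20. S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 1990.
21. F. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. *IEEE Trans. Automat. Control* 13, 1968.
22. R. Vidal, Y. Ma and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.* 27, 2005.
23. Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
24. X. Yi, C. Caramanis and S. Sanghavi. Alternating minimization for mixed linear regression. ICML, 2014.
25. P. Zilber and B. Nadler. Imbalanced mixed linear regression. arXiv:2301.12559.
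26. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
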